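\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{obs}[lemma]{Observation}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{R}}
\newcommand{\est}{\hat{\operatorname{R}}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\pre}{\operatorname{pre}}

\title{Adversarially Robust Relative Error Streaming Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relative-error quantile sketch summarizes items from a totally ordered universe so that the rank of any query can be estimated within a factor of $1\pm\eps$. The ReqSketch of Cormode, Karnin, Liberty, Thaler, and Vesel\'y and its successors are smaller than any deterministic comparison-based sketch can be. Their guarantees, however, assume that the input does not depend on the answers given so far.

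This paper removes that assumption. We give a comparison-based, fully mergeable sketch for up to $N$ items that uses
\[
O\bigl(\eps^{-1}\log(\eps N)\,(\log\log N)^2+\log^2 N\bigr)
\]
words. With high probability, all of its estimates are accurate at all times, even against an adversary who sees all of them and then chooses the next item or the next merge. The best previous comparison-based bound with this guarantee was the deterministic $O(\eps^{-1}\log^3(\eps N))$. For $\eps\le 1/\log N$, our bound is within an $O((\log\log N)^2)$ factor of the lower bound for offline summaries. For $\log(1/\eps)=\omega((\log\log N)^2)$, it also improves the best bound known for a single query on a non-adaptive input.
\end{abstract}

\section{Introduction}

Quantile sketches describe the distribution of a data set that is too large to keep. Often the interesting part of the distribution is a tail, such as the slowest responses of a service. Often, too, somebody acts on the description: a load balancer reroutes requests when an extreme percentile moves, and this changes the latencies that are recorded next. A sketch used in this way should be accurate in the tail, and it should stay accurate when its own answers shape its input.

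Let $\calU$ be a totally ordered universe. The \emph{rank} $\rank(y)$ of $y\in\calU$ is the number of input items $x\le y$. An estimate $\est(y)$ has \emph{relative error} $\eps$ if $|\est(y)-\rank(y)|\le\eps\rank(y)$. We consider \emph{comparison-based} sketches, which only store and compare items and so work for any universe. Space is counted in words, each holding an item or a number of logarithmically many bits in the input size. Logarithms are to base two.

Relative error on $n$ items requires storing $\Omega(\eps^{-1}\log(\eps n))$ of them, even offline \cite{CKMS05,CKLTV}. Deterministic comparison-based streaming algorithms must store $\Omega(\eps^{-1}\log^2(\eps n))$ \cite{CV}. Cormode, Karnin, Liberty, Thaler, and Vesel\'y \cite[Theorem~1]{CKLTV} went below the deterministic bound with ReqSketch. It is fully mergeable, has size $O(\eps^{-1}\log^{1.5}(\eps n)\sqrt{\log(1/\delta)})$, and answers a fixed query on a fixed input correctly with probability $1-\delta$. Later work \cite{GSWY,DV} reduced the exponent $1.5$ to $1$, up to lower-order factors.

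All three results require the input to be independent of the coins of the sketch, and adversarial robustness is explicitly set aside in \cite{CKLTV}. To our knowledge, the best comparison-based bound for inputs that react to the answers is still the deterministic $O(\eps^{-1}\log^3(\eps n))$ of Zhang and Wang \cite{ZW}.

\paragraph{Adaptive inputs and mergeability.}
We use the adversarial model of \cite{BJWY}, extended by merges. An adversary maintains a collection of sketches through two operations. \textsc{Create}$(x)$ makes a sketch of the single item $x$. \textsc{Merge}$(S',S'')$ replaces two sketches by one sketch of the multiset union of their inputs. After each operation, the adversary receives the \emph{entire function} $\est_S$ of the new sketch $S$, and only then chooses the next operation. It is computationally unbounded, but it cannot read the coins or the memory of the sketches. A stream is the special case in which each new item is merged into one running sketch. We write $\rank_S$ for ranks in the input of $S$.

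\paragraph{Our result.}
We show that this much stronger guarantee costs very little space.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$, $N\ge4/\eps$, and $0<\delta\le1/2$. There is a randomized, comparison-based, fully mergeable sketch such that, for every adaptive adversary that creates at most $N$ items,
\[
\Pr\Bigl[\,|\est_S(y)-\rank_S(y)|\le\eps\rank_S(y)\text{ for every sketch $S$ ever formed and every }y\in\calU\,\Bigr]\ge1-\delta .
\]
If $\delta\ge N^{-\log N}$, the size of each sketch in words is
\[
O\bigl(\eps^{-1}\log(\eps N)\,(\log\log N)^2+\log^2N\bigr).
\]
For smaller $\delta$ it is $O\bigl(\eps^{-1}\log(\eps N)\,(\log\log(N/\delta))^2+\log^4N\bigr)$.
\end{theorem}

For $\eps\le1/\log N$, the term $\log^2N$ is dominated, and the first bound is optimal up to the factor $(\log\log N)^2$. It is asymptotically below the deterministic lower bound whenever $\eps=o(1)$ and $\log(\eps N)=\omega((\log\log N)^2)$. So randomness helps for this problem even against an adversary who sees every answer. A polynomial overestimate of the number of items suffices as $N$, and on a stream no estimate is needed.

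\begin{corollary}[Unbounded Streams]\label{cor:stream}
Fix a constant $\delta>0$. There is a comparison-based streaming algorithm that, with probability at least $1-\delta$, has relative error $\eps$ for all queries at all times on an adaptively chosen stream of unbounded length. After $n\ge4/\eps$ items it uses $O(\eps^{-1}\log(\eps n)(\log\log n)^2+\log^2n)$ words.
\end{corollary}

\paragraph{Technical overview.}
Randomized sketches save space because the errors of many random roundings cancel. An adversary who learns how a rounding came out can put all later items into an interval where it erred upwards, and then nothing cancels. This is the bisection attack of \cite{BY}. The usual defence is to keep a randomized summary secret until it has stopped receiving input \cite{BJWY,WZ21}. Relative error makes this difficult. By inserting many items just above $y$, the adversary forces the sketch to publish new information about the neighborhood of $y$. As $\rank(y)$ does not grow, it can do so again and again. The coins used on the few items below $y$ must survive all these publications.

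We group the items into \emph{bags} by a deterministic rule. Bags are united but never split. Each has a secret summary, which is published at most once, when the bag is \emph{opened}. Errors cancel inside a bag because its coins are secret while it is formed. Between bags we need no cancellation: the rule ensures that the opened bags that can contain an item $x\le y$ have total size $O(\rank(y))$. The bags that are still closed are so light that very rough deterministic summaries of them suffice.

The main difficulty is to keep few bags at a time. For this we introduce the \emph{credit table}, a deterministic mergeable structure in which several sorted lists, serving different ranges of ranks, share one space budget. An entry earns credit at a rate exponential in its position, and spends it to absorb its successor. One analysis of this object covers the grouping into bags, the storage inside a bag, and the storage of everything already published.

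Several ingredients come from earlier work. Weighted entries that absorb their neighbors go back to Greenwald and Khanna \cite{GK}. The exponential rates are a smooth version of the compaction schedule of \cite{CKLTV}. Sharing space between ranges of ranks is the idea behind \cite{GSWY,DV}. Covering recent input by cheaper, less accurate estimators is used in \cite{WZ21}. Placing a deterministic summary on top of a randomized one follows \cite{FO,KLL}.

\paragraph{Organization of the paper.}
Section~\ref{s:description} describes the sketch. Section~\ref{s:table} analyzes the credit table, and Section~\ref{s:full} proves Theorem~\ref{thm:main}. Section~\ref{s:unknown} derives Corollary~\ref{cor:stream}.

\subsection{Detailed Comparison to Prior Work}

\paragraph{Non-adaptive inputs.}
Gribelyuk, Sawettamalya, Wu, and Yu \cite{GSWY} improved ReqSketch on streams, without a merge operation, to size
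\[
O\bigl(\eps^{-1}\log(\eps n)\cdot\log\eps^{-1}\cdot(\log\log n+\log\eps^{-1})\cdot(\log\log\delta^{-1})^3\bigr).
\]
The best bound we know of is due to Domes and Vesel\'y \cite{DV}. Their sketch is fully mergeable and has size
\begin{equation}\label{eq:DV}
O\bigl(\eps^{-1}\log(\eps n)\cdot\log\log\delta^{-1}\cdot(\log\log\delta^{-1}+\log\eps^{-1}+\log\log(\eps n))\bigr).
\end{equation}
In both results $\delta$ is the failure probability of one query. A union bound over all times and queries of a fixed input takes $\delta=n^{-\Theta(1)}$, which turns \eqref{eq:DV} into
\[
O\bigl(\eps^{-1}\log(\eps n)\cdot\log\log n\cdot(\log\log n+\log\eps^{-1})\bigr).
\]
For $\eps\le1/\log n$, Theorem~\ref{thm:main} removes the term $\log\eps^{-1}$ from this bound and allows adaptive inputs as well. For $\log\eps^{-1}=\omega((\log\log n)^2)$, it is below \eqref{eq:DV} even with constant $\delta$.

Theorem~\ref{thm:main} does not subsume these results. On non-adaptive inputs, \eqref{eq:DV} can be smaller when $\eps$ is large, notably when it is constant. The sketches of \cite{CKLTV,DV} also merge without a bound on $n$, and they have faster updates.

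\paragraph{Adaptive inputs.}
Deterministic sketches are automatically robust. Besides \cite{ZW}, there is one of size $O(\eps^{-1}\log(\eps n)\log|\calU|)$ for a known finite universe \cite{CKMS06}. Ben-Eliezer and Yogev \cite{BY} showed that a uniform sample of size $O(\eps^{-2}\log(|\calU|/\delta))$ is robust for \emph{additive} error, and that sampling fails over sufficiently large universes.

The standard transformations to robust algorithms \cite{BJWY,HKMMS,WZ21} pay for the \emph{flip number}, the number of times the output has to change; see the survey \cite{WZ26}. For us the output is the function $\est$, which must change after every item of a decreasing stream. Treating each $y$ separately does not help, since the adversary picks its queries from an unbounded universe.

\section{Description of the Algorithm}\label{s:description}

For a weighted multiset $X$ of items, $X(y)$ denotes the total weight of its elements $x\le y$. We write $\langle u,v\rangle$ for the set of powers of two in $[u,v]$.

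\subsection{The Credit-Table Object}\label{s:object}

A credit table consists of lists indexed $0,\dots,H$. An \emph{entry} $e=(x_e,g_e,s_e)$ has a \emph{key} $x_e\in\calU$, a positive integer \emph{weight} $g_e$, and a \emph{credit} $s_e\ge0$. Each list is sorted by key, and keys may repeat. The parameters are integers $k,D\ge1$ and, for each list $j$, a set $A_j\subseteq\{1,2,4,\dots\}$ of \emph{thresholds}. Let $m=\max_j|A_j|$.

Let $e'$ be the successor of $e$ in list $j$. We say that $e$ \emph{can absorb} $e'$ if
\[
g_{e'}\le\min\{s_e,2g_e\}.
\]
The absorption removes $e'$ and turns $e$ into $(x_e,\,g_e+g_{e'},\,s_e-g_{e'})$. We call $e$ an \emph{$a$-descent} if $g_{e'}\le a\le2g_e$. The \emph{pressure} $\rho(e)$ is the number of $a\in A_j$ for which $e$ is an $a$-descent. The last entry of a list has pressure zero. Algorithm~\ref{alg:restore} hands out credit until the total pressure is small.

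\begin{algorithm}[ht]
\caption{\textsc{Restore}}\label{alg:restore}
\begin{algorithmic}[1]
\Loop
  \If{some entry can absorb its successor}
    \State Perform the first such absorption
  \ElsIf{the total pressure of all lists is at least $Dk$} \Comment{A \emph{grant}}
    \State Order the entries of all lists together by key, breaking ties by a fixed rule
    \State Let $P(e)$ be the total pressure of the entries up to and including $e$
    \State Set the \emph{rate} of each $e$ to $r(e)=2^{\min\{\lfloor P(e)/k\rfloor,\,D\}-D}$
    \State For every $j$ and every $e$ in list $j$, add $2^{-j}r(e)$ to $s_e$
  \Else
    \State \Return
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Tables are built by \emph{steps}. A step takes two tables with the same parameters and unites their lists index by index, preserving the order within each input list. It may then \emph{delete} some entries, and finally it runs \textsc{Restore}. A \emph{fresh} table consists of new entries with zero credit, possibly none. An \emph{insertion} is a step in which one input is fresh. The \emph{history} of a table is the tree of steps that built it from fresh tables. We use two settings of the parameters.
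\begin{itemize}
\item An \emph{additive table} with accuracy $\alpha\in(0,1]$ has $H=0$, $D=1$, $k=\lceil60m/\alpha\rceil$, and no deletions.
\item A \emph{relative table} with accuracy $\eta\in(0,1]$ and bound $M$ has $k=\lceil2^{12}m/\eta\rceil$ and $D=H+\lceil\log(2+\eta M)\rceil$.
\end{itemize}

\subsection{The Full Sketch}\label{s:sketch}

We will prove relative error $36\eps$, assuming that $1/\eps$ and $N$ are powers of two with $\eps N\ge4$. Theorem~\ref{thm:main} follows by decreasing $\eps$ and increasing $N$ by constant factors.

Let $\ell$ be the least power of two with $\ell\ge C\log N$, where $C\ge64$ is a sufficiently large absolute constant. Let $\lambda$ be the least power of two with $\lambda\ge\max\{\ell,\ln(8N^2/\delta)\}$. Put
\begin{equation}\label{eq:scales}
\Gamma=\lambda^{13},\qquad V_j=\eps^{-1}\Gamma^{3j},\qquad W_j=\Gamma V_j,\qquad\Theta_j=\Gamma^5V_j .
\end{equation}
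Thus $\Theta_{j-1}=\Gamma W_j$ and $\Theta_j<V_{j+2}$. Let $J\ge0$ be the least index with $\Theta_J\ge N$. Then $J\le\log(\eps N)$, and $J\ge1$ implies $\Gamma<N$. Index $j$ is responsible for ranks roughly between $\Theta_{j-1}$ and $\Theta_j$.

\paragraph{Three tables.}
A sketch has three relative tables.
\begin{itemize}
\item The \emph{directory} has one list, accuracy $1$, bound $N$, thresholds $\langle1,N\rangle$, and no deletions. It receives every input item with weight one. We write $Z(y)$ for the current total weight of its entries with key at most $y$.
\item The \emph{bag table} has lists $0,\dots,J$, of which list $0$ stays empty. It stores all weights multiplied by $\eps$; they remain integers. In these units it has accuracy $1$, bound $\eps N$, and thresholds $A_j=\langle\eps V_j,\eps\Theta_j\rangle$. Unless stated otherwise, we quote its weights before this scaling.
\item The \emph{main table} has lists $0,\dots,J$, accuracy $\eps$, bound $N$, and thresholds $A_j=\langle\eps V_j,\eps\Theta_j\rangle$.
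\end{itemize}
Every step on the bag table or the main table deletes from list $j$ exactly the entries $e$ with $Z(x_e)>\Theta_j$.

\paragraph{Pockets and bags.}
Each directory entry has a \emph{$j$-pocket} for every $j=1,\dots,J$. Each entry in list $j$ of the bag table has a \emph{$j$-bag}. Pockets and bags are multisets of input items, of which only the summaries described below are stored. The key of the entry is their \emph{anchor}.

An absorption involving weights $g$ and $g'$ \emph{carries at} $Q$ if $(g\bmod Q)+(g'\bmod Q)\ge Q$. Two rules move items from pockets to bags and from bags to the main table.
\begin{description}
\item[Sealing.] After a directory entry $e$ absorbs its successor, do the following for $j=1,\dots,J$. Unite the two $j$-pockets. If the absorption carries at $V_j$, \emph{seal} the united pocket. It becomes the bag of a new entry $(x_e,V_j,0)$, which is inserted into list $j$ of the bag table, and $e$ gets an empty $j$-pocket.
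\item[Opening.] After an entry $e$ in list $j$ of the bag table absorbs its successor, unite the two bags. If the absorption carries at $W_j$, \emph{open} the united bag. Its output, defined below, is inserted into list $j$ of the main table, and $e$ gets an empty bag.
\end{description}
Each of these insertions runs to completion before the \textsc{Restore} that caused it continues. The bag of a deleted entry is discarded without being opened.

\paragraph{Secret summaries.}
The sketch works in \emph{sampling mode} if $\eps^{-1}<\ell^4$ and $\delta\ge N^{-\log N}$, and in \emph{compaction mode} otherwise. Let $\kappa=\max\{2,\eps^{-1}\ell^{-4}\}$, an even integer. A $j$-pocket $X$ has a secret weighted multiset $\tilde X$. All coins below are independent, also for different $j$.
\begin{itemize}
\item In sampling mode, a new item is kept with probability $1/\sigma_j$ and given weight $\sigma_j$, where $\sigma_j=\ell^3V_j$. Uniting pockets unites their samples.
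\item In compaction mode, a new item has weight one. After uniting two pockets we do the following for $h=0,1,\dots$, as in \cite{ACHPWY,KLL}. While there are at least $\kappa$ elements of weight $2^h$, take $\kappa$ of them and sort them. By a fair coin, keep either those in odd positions or those in even positions, with doubled weight. This is a \emph{level-$h$ compaction}.
\end{itemize}
A $j$-bag has a secret additive table with accuracy $\eps$ and thresholds $\langle\eps V_j,\eps W_j\rangle$. When a pocket $X$ is sealed, we reweight the elements of $\tilde X$ so that each value $\tilde X(y)$ is rounded down to a multiple of $\eps V_j$. The elements of positive weight are inserted into an empty such table. Uniting bags is a step on their secret tables. The \emph{output} of a bag consists of the keys and weights of its secret table.

\paragraph{Rough summaries.}
In compaction mode, each pocket or bag also has a second additive table, with accuracy $1/\kappa$ and thresholds $\langle1,N\rangle$. It receives the items themselves with weight one, is kept unchanged at sealing, and is combined by a step at each union. The \emph{rough estimate} of the pocket or bag at $y$ is the weight of the entries of this table with key at most $y$. In sampling mode, all rough estimates are zero.

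\paragraph{Queries.}
Given $y$, let $j$ be the least index with $Z(y)\le\Theta_j$. It exists because $Z(y)\le N$. The estimate $\est(y)$ is the weight of the entries with key at most $y$ in list $j$ of the main table, plus the rough estimates at $y$ of all current $j$-pockets and $j$-bags. For $j=0$ there are no pockets or bags. Queries never read a secret summary.

\subsection{Merge Operation}\label{s:merge}

Algorithm~\ref{alg:merge} gives the two operations. Lines~\ref{ln:unite} and~\ref{ln:restore} together form one step on the directory.

\begin{algorithm}[ht]
\caption{Creating and merging sketches}\label{alg:merge}
\begin{algorithmic}[1]
\Function{Create}{$x$}
  \State Start with three empty tables
  \State Insert $(x,1,0)$ into the directory, with $x$ in each of its $J$ pockets
  \State Insert $(x,1,0)$ into list $0$ of the main table
\EndFunction
\Function{Merge}{$S',S''$}
  \State Unite the lists of the two directories\label{ln:unite}
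  \State Perform a step on the two main tables
  \State Perform a step on the two bag tables \Comment{May open bags}
  \State Run \textsc{Restore} on the directory\label{ln:restore} \Comment{May seal pockets and open bags}
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Informal Outline of the Analysis}

Section~\ref{s:table} shows that a relative table has $O(mD/\eta)$ entries and relative error about $\eta$. Hence the directory has $O(\log^2N)$ entries, and $Z(y)$ is within a factor of two of $\rank(y)$. The other two tables have only $m=O(\log\Gamma)$ thresholds per list. So there are $O(\log\Gamma\cdot\log(\eps N))$ bags, each with a secret table of $O(\eps^{-1}\log\Gamma)$ entries. This product is the leading term of the space bound.

Consider a query $y$ served by an index $j\ge1$. Only $O(\rank(y)/W_j)$ opened $j$-bags have anchor at most $y$. Each errs by $O(\eps W_j)$, and the other opened bags do not err at $y$ at all. The current $j$-pockets and $j$-bags hold $O(\ell^2W_j)$ items, far fewer than $\rank(y)=\Omega(\Gamma W_j)$, so rough estimates are good enough for them. Probability enters only in bounding the error of a single bag and the number of samples. Section~\ref{s:full} makes this precise.

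\section{Analysis of the Credit Table}\label{s:table}

Everything in this section is deterministic. Fix a table and its history. We use three quantities for list $j$.
\begin{itemize}[nosep]
\item $I_j(y)$ is the total weight with key at most $y$ in the fresh tables of the history.
\item $U_j(y)$ is the total weight of the current entries with key at most $y$.
\item $U_j^*(y)$ is $U_j(y)$ plus the weight of all deleted entries with key at most $y$.
\end{itemize}
We write $y=\infty$ for totals. An absorption moves weight to an existing key that is no larger. Therefore
\begin{equation}\label{eq:basic}
U_j^*(y)\ge I_j(y),\qquad U_j^*(\infty)=I_j(\infty),\qquad I_j(y)=0\ \Rightarrow\ U_j^*(y)=0 .
\end{equation}

We first note that small pressure implies few entries. Call an entry of list $j$ \emph{covered} if its weight lies in $(a/2,a]$ for some $a\in A_j$.

\begin{obs}\label{obs:size}
When \textsc{Restore} returns, there are at most $Dk+(H+1)m$ covered entries.
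\end{obs}

\begin{proof}
Fix $j$ and $a\in A_j$. For an entry of list $j$ with weight in $(a/2,a]$, form a block from this entry and the maximal run of entries heavier than $a$ that follows it. These blocks are disjoint. The last entry of a block has weight greater than $a/2$, and its successor, if there is one, has weight at most $a$. So all blocks but at most one end in an $a$-descent. Sum over $j$ and $a$, and use that the total pressure is below $Dk$.
\end{proof}

The next lemma limits the credit that entries under pressure can receive. Sums over grants range over the whole history, with pressures and rates taken at the time of the grant.

\begin{lemma}\label{lem:credit}
At every moment, for every $j$ and every $y\in\calU\cup\{\infty\}$,
\[
\sum_{\text{grants}}\ \sum_{\substack{e\text{ in list }j\\x_e\le y}}\rho(e)\,r(e)\ \le\ 20\,m\,2^j\,U_j^*(y).
\]
\end{lemma}

\begin{proof}
Fix $a\in A_j$. Give an entry of weight $g$ and credit $s$ the potential
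\[
\phi(g,s)=\min\{s,2a\}\cdot\mathbf 1[a\le2g]+4\max\{4g-a,0\}.
\]
Clearly $0\le\phi(g,s)\le20g$. We claim that if $g'\le\min\{s,2g\}$, then
\begin{equation}\label{eq:absorb}
\phi(g+g',s-g')\ge\phi(g,s)+\phi(g',s')\qquad\text{for all }s'\ge0 .
\end{equation}
If $a>4g$, then also $a>2g'$. The right side is then $4\max\{4g'-a,0\}$, and \eqref{eq:absorb} holds. Suppose $a\le4g$. The second term on the left exceeds the sum of the second terms on the right by exactly $4\min\{4g',a\}$. The first term of the absorbing entry drops by at most $\min\{g',2a\}$. The first term of the absorbed entry is at most $2a$, and it is zero unless $a\le2g'$. Each of these two losses is at most $2\min\{4g',a\}$, which proves \eqref{eq:absorb}.

Let $\Phi$ be the total potential of the current and deleted entries of list $j$ with key at most $y$, where a deleted entry keeps its last potential. Then $\Phi\le20U_j^*(y)$. It is nonnegative on fresh tables, adds up when lists are united, and is unchanged by deletions. By \eqref{eq:absorb} and $\phi\ge0$, no absorption decreases it, even if only the absorbing entry has key at most $y$.

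A grant decreases no potential. Let $e$ be an $a$-descent at a grant, with successor $e'$. Since $g_{e'}\le2g_e$ but $e$ cannot absorb $e'$, we have $s_e<g_{e'}\le a$. The grant adds $2^{-j}r(e)\le1\le a$ to $s_e$, so the potential of $e$ grows by exactly $2^{-j}r(e)$. Hence the sum of $2^{-j}r(e)$ over all grants and all $a$-descents of list $j$ with key at most $y$ is at most $20U_j^*(y)$. Summing over $a\in A_j$ gives the lemma.
\end{proof}

The exponential rates turn this bound on total credit into a bound on the error at $y$.

\begin{lemma}\label{lem:error}
\textsc{Restore} terminates, and for all $j$ and $y$,
\begin{equation}\label{eq:error}
U_j(y)\le I_j(y)+\frac{40m}{k}\sum_{i=0}^H2^{i-j}\bigl(U_i^*(y)+2^{-D}I_i(\infty)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $b(y)=\sum_{\text{grants}}\max\{r(e):x_e\le y\}$, where the maximum ranges over all lists and is zero if there is no such entry. This function is nondecreasing in $y$. Let $\pre(e)$ be the total weight of $e$ and the entries before it in its list. We claim that every entry $e$ of list $j$ satisfies
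\begin{equation}\label{eq:invariant}
\pre(e)+s_e\le I_j(x_e)+2^{-j}b(x_e).
\end{equation}
This holds in a fresh table. An absorption leaves both sides unchanged for every surviving entry, and a deletion can only decrease the left side. A grant adds at least as much to the right side as to the left. When two lists are united, $\pre(e)$ grows by $\pre(f)$, where $f$ is the last entry of the other list placed before $e$, if there is one. Since $x_f\le x_e$, inequality \eqref{eq:invariant} for $f$ bounds this growth by the contribution of the other history to the right side. This proves the claim. Applying it to the last entry with key at most $y$, if any, gives
\begin{equation}\label{eq:Ub}
U_j(y)\le I_j(y)+2^{-j}b(y).
\end{equation}

Now consider one grant and an entry $e$ with $r(e)=2^{t-D}$ for some $t\ge1$. The entries $f$ up to and including $e$ that have $P(f)>(t-1)k$ have total pressure at least $P(e)-(t-1)k\ge k$. Each of them has rate at least $r(e)/2$. Therefore
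\begin{equation}\label{eq:rate}
r(e)\le\frac2k\sum_{f:\,x_f\le x_e}\rho(f)\,r(f)\qquad\text{unless }r(e)=2^{-D}.
\end{equation}
In every grant the last entry has rate $1>2^{-D}$. By \eqref{eq:rate}, Lemma~\ref{lem:credit}, and \eqref{eq:basic}, the number $T$ of grants in the history satisfies
\begin{equation}\label{eq:grants}
T\le\frac{40m}{k}\sum_i2^iI_i(\infty).
\end{equation}
Each absorption removes an entry, so \textsc{Restore} terminates. Finally, \eqref{eq:rate} and Lemma~\ref{lem:credit} give $b(y)\le2^{-D}T+\frac{40m}{k}\sum_i2^iU_i^*(y)$. Substituting this and \eqref{eq:grants} into \eqref{eq:Ub} proves \eqref{eq:error}.
\end{proof}

\begin{lemma}\label{lem:additive}
After each step, an additive table with accuracy $\alpha$ has $O(m/\alpha)$ covered entries and satisfies $0\le U_0(y)-I_0(y)\le\alpha I_0(\infty)$ for all $y$.
\end{lemma}

\begin{proof}
Here $U_0=U_0^*$, and the error term in \eqref{eq:error} is at most $60mI_0(\infty)/k$. The size bound is Observation~\ref{obs:size}.
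\end{proof}

For relative tables we need conditions on what is inserted and deleted. A \emph{gauge} with limits $\theta_0\le\dots\le\theta_H$ assigns a nondecreasing function $z:\calU\to[0,M]$ to each table in the history. Fresh tables get $z=0$. The function $z$ of the result of each step must satisfy the following.
\begin{enumerate}[label=(G\arabic*),nosep]
\item $z\ge z'+z''$, where $z'$ and $z''$ belong to the two inputs.
\item The step deletes from list $j$ exactly the entries $e$ with $z(x_e)>\theta_j$.
\item $I_j(y)\le10z(y)$ for all $j$ and $y$.
\item If $z(y)\le\theta_j$, then $I_i(y)=0$ for all $i\ge j+2$.
\end{enumerate}

\begin{lemma}\label{lem:relative}
After each step, a relative table with accuracy $\eta$ and a gauge has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item If $z(y)\le\theta_j$, then $U_j(y)=U_j^*(y)$.
\item $I_j(y)\le U_j^*(y)\le I_j(y)+\eta z(y)$ for all $j$ and $y$.
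\item Suppose that $A_j=\langle u_j,\eta\theta_j\rangle$ for each $j$, where both endpoints are powers of two and all weights inserted into list $j$ are at least $u_j$. Then the table has $O(mD/\eta)$ entries.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (G1) and monotonicity, every key $x\le y$ had gauge value at most $\theta_j$ at all earlier steps. By (G2), no such key was deleted from list $j$.

(b) The lower bound is in \eqref{eq:basic}. For the upper bound, fix $y$ and use induction over the history. Put $E_j=U_j^*(y)-I_j(y)$, which is zero for fresh tables. Consider a step.

If $z(y)>\theta_j$, then all keys left in list $j$ after the deletions are smaller than $y$. So absorptions in this step do not change $U_j^*(y)$. Thus $E_j$ is the sum of its values for the two inputs, and $E_j\le\eta z(y)$ by induction and (G1).

Suppose for contradiction that $E=\max_iE_i>\eta z(y)$, and let $j$ attain the maximum. By the previous paragraph $z(y)\le\theta_j$, so $E=U_j(y)-I_j(y)$ by (a). From (G3), (G4), and \eqref{eq:basic},
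\[
\sum_i2^{i-j}U_i^*(y)\le\sum_{i\le j+1}2^{i-j}\bigl(10z(y)+E\bigr)\le\frac{44E}{\eta}.
\]
As $E$ is a positive integer, (G3) and the choice of $D$ give
\[
\sum_i2^{i-j-D}I_i(\infty)\le2^{H+1-D}\cdot10M\le\frac{20}{\eta}\le\frac{20E}{\eta}.
\]
Now \eqref{eq:error} yields $E\le2560\,mE/(k\eta)<E$, a contradiction.

(c) Apply (b), (G2), and (G3) at the last key of list $j$. The list has total weight at most $11\theta_j$, so at most $11/\eta$ of its entries are heavier than $\eta\theta_j$. All other entries are covered. Observation~\ref{obs:size} and $H+1\le D$ finish the proof.
\end{proof}

\section{Analysis of the Full Sketch}\label{s:full}

Until the proof of Theorem~\ref{thm:main}, we let the sketch use as much memory as it asks for. The function $Z$ is nondecreasing in $y$ and satisfies $Z\ge\rank$. It adds up when directories are united, and it can only grow under absorptions. We begin with two statements that hold for all outcomes of the coins.

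\begin{obs}\label{obs:bags}
Every item in a pocket or bag is at least as large as its anchor. A sealed $j$-pocket has fewer than $2V_j$ items. Every $j$-bag is a union of fewer than $2\Gamma$ sealed $j$-pockets, and so has fewer than $4W_j$ items. Between operations, a $j$-pocket has fewer than $V_j$ items and a $j$-bag has fewer than $2W_j$.
\end{obs}

\begin{proof}
A union keeps the smaller anchor, and sealing keeps the anchor. This gives the first claim. By induction, the $j$-pocket of a directory entry of weight $g$ has at most $g\bmod V_j$ items. Indeed, the remainders add up if there is no carry, and the pocket is emptied if there is one. In the same way, the bag of an entry of weight $g$ is a union of at most $(g\bmod W_j)/V_j<\Gamma$ sealed pockets. A pocket being sealed or a bag being opened is the union of two of these.
\end{proof}

\begin{lemma}\label{lem:structure}
\begin{enumerate}[label=(\alph*),nosep]
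\item After each operation, $Z\le2\rank$, and the directory has $O(\log^2N)$ entries.
\item After each of its steps, the bag table has $O(\log\Gamma\cdot\log(\eps N))$ entries.
\item At every moment, at most $2Z(y)/W_j$ of the $j$-bags opened while building the sketch had anchor at most $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The true rank is a gauge for the directory, with limit $N$. So (a) follows from Lemma~\ref{lem:relative}.

Consider the sum of $\lfloor g_e/V_j\rfloor$ over the directory entries with $x_e\le y$. It adds up under unions and never decreases. It grows by at least one whenever a $j$-pocket with anchor at most $y$ is sealed. So there have been at most $\lfloor Z(y)/V_j\rfloor$ such sealings. Thus the weight inserted into list $j$ of the bag table with key at most $y$ is at most $Z(y)$, and it is zero if $Z(y)<V_j$. Since $\Theta_j<V_{j+2}$, the function $\eps Z$, taken at the time of each step, is a gauge with limits $\eps\Theta_j$ for the scaled bag table. Lemma~\ref{lem:relative}(c) gives (b), because $m=5\log\Gamma+1$ and $D=O(\log(\eps N))$.

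In unscaled weights, Lemma~\ref{lem:relative}(b) gives $U_j^*(y)\le2Z(y)$ for the bag table after each of its steps. The same holds during such a step, since $Z$ is then fixed and $U_j^*(y)$ only grows. Now consider the sum of $\lfloor g_e/W_j\rfloor$ over the current and deleted entries of list $j$ with $x_e\le y$. As above, it is at least the number of $j$-bags opened with anchor at most $y$. It is also at most $U_j^*(y)/W_j$, which proves (c).
\end{proof}

The constants in Lemma~\ref{lem:structure} do not depend on $C$, and the bag table is empty unless $\Gamma<N$. We can therefore fix $C$ so that
\begin{equation}\label{eq:ell}
\text{two directories together have at most $\ell^2$ entries, and so do two bag tables.}
\end{equation}

We turn to the secret summaries and use two standard inequalities.

\begin{fact}\label{fact:tails}
Let $Y=\sum_iY_i$ and $t>0$.
\begin{enumerate}[label=(\roman*),nosep]
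\item (Azuma--Hoeffding) If the $Y_i$ are martingale differences with $|Y_i|\le c_i$ for constants $c_i$, then $\Pr[|Y|>t]\le2\exp(-t^2/(2\sum_ic_i^2))$.
\item (Bernstein) If the $Y_i$ are independent with mean zero, $|Y_i|\le c$, and total variance at most $v$, then $\Pr[|Y|>t]\le2\exp(-t^2/(2v+2ct/3))$.
\end{enumerate}
\end{fact}

For a $j$-bag $B$ made of sealed pockets $X_1,X_2,\dots$, let $\tilde B$ be the union of the multisets $\tilde X_i$ at the times of sealing, before rounding. Call $B$ \emph{good} if
\[
|\tilde B(y)-B(y)|\le\eps W_j\qquad\text{for all }y .
\]
The \emph{recipe} of a pocket or bag lists its items and the unions and sealings that formed it.

\begin{lemma}\label{lem:onebag}
A bag with a fixed recipe is good with probability at least $1-2Ne^{-\lambda}$.
\end{lemma}

\begin{proof}
Both $B(y)$ and $\tilde B(y)$ change only at items of $B$. So it suffices to bound the failure probability at each of these at most $N$ points by $2e^{-\lambda}$. Fix such a point $y$, and write $V,W,\sigma$ for $V_j,W_j,\sigma_j$.

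In sampling mode, $\tilde B(y)-B(y)$ is a sum of fewer than $4W$ independent variables of mean zero. Each has absolute value and variance at most $\sigma=\ell^3V$. By Fact~\ref{fact:tails}(ii) and $\eps>\ell^{-4}$, the failure probability is at most
\[
2\exp\Bigl(-\frac{\eps^2W}{9\sigma}\Bigr)\le2\exp\Bigl(-\frac{\Gamma}{9\ell^{11}}\Bigr)\le2e^{-\lambda}.
\]

In compaction mode, the recipe determines the number, order, and levels of the compactions. Given all earlier coins, a level-$h$ compaction changes the weight at or below $y$ either by zero or by $\pm2^h$ with equal probabilities. It removes weight $2^h\kappa$ from level $h$. So a sealed pocket with $p$ items has undergone at most $\lfloor p/(2^h\kappa)\rfloor$ level-$h$ compactions. Its contribution to $\sum_ic_i^2$ is at most
\[
\sum_{h\ge0}4^h\Bigl\lfloor\frac{p}{2^h\kappa}\Bigr\rfloor\le\frac{2p^2}{\kappa^2}\le\frac{4Vp}{\kappa^2}.
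\]
Over the whole bag, $\sum_ic_i^2\le16VW/\kappa^2$. By Fact~\ref{fact:tails}(i) and $\eps\kappa\ge\ell^{-4}$, the failure probability is at most
\[
2\exp\Bigl(-\frac{\eps^2\kappa^2\Gamma}{32}\Bigr)\le2\exp\Bigl(-\frac{\Gamma}{32\ell^8}\Bigr)\le2e^{-\lambda}.\qedhere
\]
\end{proof}

The next lemma is the only place where we have to reason about the adversary.

\begin{lemma}\label{lem:adaptive}
For every adaptive adversary, the following hold together with probability at least $1-\delta$. Every bag ever formed is good. In sampling mode, the pockets of a sketch never hold more than $\lambda$ sampled items in total, even during a merge.
\end{lemma}

\begin{proof}
By averaging, we may assume that the adversary is deterministic. Number the \emph{pocket events}, namely the creations of one-item pockets and the unions of pockets, in the order in which they occur in the game. Give the $t$-th event its own independent random string $\omega_t$, from which it takes all its coins.

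Consider a \emph{lazy} implementation that stores recipes in place of secret summaries. It reads no string until a bag is opened. At that moment it replays the recipe, using the strings of the events in it, to compute the output. The actual algorithm uses secret summaries only to compute other secret summaries and outputs. Hence, for the same strings, both implementations have the same three tables, recipes, rough summaries, and answers. In particular, they face the same operations.

The lazy implementation chooses which string to read next from the strings it has already read. So at any moment, conditioned on its run so far, the unread strings are still independent and uniform. The recipes of current pockets and bags are determined by that run. Their strings are all unread: pockets and bags are never split or copied, so these recipes share no event with the recipe of an opened bag.

Stop the lazy run just after the $t$-th bag is formed by a sealing or a union, before it is possibly opened. By the preceding paragraph, Lemma~\ref{lem:onebag} applies to this bag conditionally on the run. There are at most $\sum_{j\ge1}N/V_j\le N$ sealings in the game, and at most as many unions of bags. The empty bags left after openings are trivially good. So the probability that some bag is not good is at most $4N^2e^{-\lambda}\le\delta/2$.

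In sampling mode, consider the $t$-th operation of the adversary. Stop the lazy run after it if it is a \textsc{Create}, and after line~\ref{ln:unite} if it is a \textsc{Merge}. Conditionally on the run, the number of samples in the pockets of this sketch is a sum of independent indicators. By \eqref{eq:ell} and Observation~\ref{obs:bags}, its mean is at most $\sum_{j=1}^J\ell^2V_j/\sigma_j=J/\ell\le1$. It is thus at least $\lambda$ with probability at most $1/\lambda!\le e^{-\lambda}$. It does not grow in the rest of the operation. A union bound over the fewer than $2N$ operations costs at most another $\delta/2$.
\end{proof}

From now on we fix an outcome in the event of Lemma~\ref{lem:adaptive}. The remaining arguments are deterministic.

\begin{lemma}\label{lem:output}
Every secret table has $O(\eps^{-1}\log\Gamma)$ entries after each of its steps. The output $O_B$ of an opened $j$-bag $B$ consists of items of $B$, has total weight at most $5W_j$, and satisfies $|O_B(y)-B(y)|\le8\eps W_j$ for all $y$.
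\end{lemma}

\begin{proof}
Since $B$ is good, the weight inserted into its secret table is at most $|B|+\eps W_j\le5W_j$. All weights are at least $\eps V_j$, and at most $5/\eps$ entries are heavier than $\eps W_j$. The other entries are covered, so Lemma~\ref{lem:additive} gives the size bound.

The error has three parts. Passing from $B$ to $\tilde B$ costs at most $\eps W_j$. Rounding fewer than $2\Gamma$ pockets costs at most $2\Gamma\eps V_j=2\eps W_j$. The secret table costs at most $5\eps W_j$, by Lemma~\ref{lem:additive}.
\end{proof}

\begin{lemma}\label{lem:accuracy}
The main table has $O(\eps^{-1}\log\Gamma\cdot\log(\eps N))$ entries after each of its steps. After each operation, $|\est(y)-\rank(y)|\le36\eps\rank(y)$ for all $y$.
\end{lemma}

\begin{proof}
In this proof $I_j$ and $U_j$ refer to the main table. We check that $Z$, taken at the time of each step, is a gauge with limits $\Theta_j$. Conditions (G1) and (G2) hold by construction. For (G3), we have $I_0=\rank\le Z$. For $j\ge1$, only bags with anchor at most $y$ contribute to $I_j(y)$. So Lemmas~\ref{lem:structure}(c) and~\ref{lem:output} give
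\[
I_j(y)\le\lfloor2Z(y)/W_j\rfloor\cdot5W_j\le10Z(y).
\]
The first inequality also gives (G4), since $2\Theta_j<W_{j+2}$. Thus Lemma~\ref{lem:relative} applies, and its part (c) is the size bound.

Fix $y$, and let $j$ be the least index with $Z(y)\le\Theta_j$. The gauge at the last step of the main table is at most the final $Z$. Parts (a) and (b) of Lemma~\ref{lem:relative} give
\begin{equation}\label{eq:e1}
0\le U_j(y)-I_j(y)\le\eps Z(y).
\end{equation}
For $j=0$ this proves the claim, as $\est(y)=U_0(y)$, $I_0(y)=\rank(y)$, and $Z(y)\le2\rank(y)$.

Let $j\ge1$. Each input item of the sketch lies in exactly one current $j$-pocket, current $j$-bag, opened $j$-bag, or discarded $j$-bag. The anchor $x$ of a discarded $j$-bag satisfies $Z(x)>\Theta_j\ge Z(y)$, so all items of that bag exceed $y$. Hence
\[
\rank(y)=\sum_{B\text{ opened}}B(y)+\sum_{X\text{ current}}X(y),
\]
where the second sum is over the current $j$-pockets and $j$-bags.

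We have $I_j(y)=\sum_{B\text{ opened}}O_B(y)$. If the anchor of $B$ exceeds $y$, then $O_B(y)=B(y)=0$. By Lemmas~\ref{lem:structure}(c) and~\ref{lem:output},
\begin{equation}\label{eq:e2}
\Bigl|I_j(y)-\sum_{B\text{ opened}}B(y)\Bigr|\le\frac{2Z(y)}{W_j}\cdot8\eps W_j=16\eps Z(y).
\end{equation}

The rough estimate of a current $X$ errs by at most $\eps\ell^4|X|$. In compaction mode this follows from Lemma~\ref{lem:additive} and $1/\kappa\le\eps\ell^4$, and in sampling mode from $\eps\ell^4>1$. By \eqref{eq:ell} and Observation~\ref{obs:bags}, the current $j$-pockets and $j$-bags hold at most $3\ell^2W_j$ items. Their rough estimates therefore err in total by at most
\begin{equation}\label{eq:e3}
3\eps\ell^6W_j\le\eps\Gamma W_j=\eps\Theta_{j-1}<\eps Z(y),
\end{equation}
where the last step uses the minimality of $j$. Adding \eqref{eq:e1}, \eqref{eq:e2}, and \eqref{eq:e3} gives an error of at most $18\eps Z(y)\le36\eps\rank(y)$.
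\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:adaptive} and~\ref{lem:accuracy} give the accuracy guarantee. We bound the space on the event of Lemma~\ref{lem:adaptive}.

An entry takes $O(1)$ words. Indeed, its credit is a multiple of $2^{-D-H}$ with $D+H=O(\log N)$. It is at most the number of grants, which is $N^{O(1)}$ by \eqref{eq:grants}.

By Lemmas~\ref{lem:structure}, \ref{lem:output}, and~\ref{lem:accuracy}, the three tables and the secret tables of all bags together take
\begin{equation}\label{eq:space}
O\bigl(\eps^{-1}\log(\eps N)\log^2\Gamma+\log^2N\bigr)
\end{equation}
words, where $\log\Gamma=O(\log\log(N/\delta))$.

In sampling mode, the only other data are the sampled items, each labeled by its index $j$ and its directory entry. There are at most $\lambda$ of them, and $\lambda=O(\log^2N)$ in this mode.

In compaction mode, there are at most $2\ell^3$ pockets and bags, by \eqref{eq:ell} and $J\le\ell$. Each rough summary and each secret pocket summary takes $O(\kappa\ell)$ words. These add up to $O(\kappa\ell^4)=O(\eps^{-1}+\ell^4)$. If $\delta\ge N^{-\log N}$, this mode is used only when $\eps^{-1}\ge\ell^4$, and then the sum is $O(\eps^{-1})$. Together with \eqref{eq:space}, we obtain both bounds of the theorem.

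The same bounds cover the working space of a merge, since sealed pockets and outputs are inserted one at a time. To make them hold for all outcomes of the coins, let a sketch give up, and answer zero from then on, if it is about to exceed its bound. This never happens on the event of Lemma~\ref{lem:adaptive}.
\end{proof}

\paragraph{Quantile queries and running time.}
The function $\est$ changes only at keys stored outside the secret summaries. Suppose its relative error is $\eps<1$. Given a rank $r$ between $1$ and the input size, return the least such key $x$ with $\est(x)\ge(1-\eps)r$. Then $\rank(x)\ge\frac{1-\eps}{1+\eps}\,r$, and fewer than $r$ items are smaller than $x$. This answer is determined by $\est$, so it tells the adversary nothing new. As for time, the grants between two consecutive absorptions are identical and can be applied at once. Each operation thus takes time polynomial in the space bound.

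\section{Handling Unknown Stream Lengths}\label{s:unknown}

We use a sequence of growing bounds, as in \cite[Section~5]{CKLTV}.

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Assume $\delta\le1/2$, and let $N_i=\lceil2^{2^i}/(\eps\delta)\rceil$ for $i\ge1$. Cut the stream into consecutive epochs of lengths $N_1,N_2,\dots$. Summarize epoch $i$ by an independent sketch from Theorem~\ref{thm:main}, with bound $N_i$ and failure probability $1/N_i$. Keep all these sketches, and answer a query by the sum of their estimates.

From the viewpoint of sketch $i$, the adversary and the other sketches together form one adaptive adversary. So all sketches are accurate at all times, except with probability $\sum_i1/N_i\le\delta$. Ranks add up over the epochs, so the sum of the estimates has relative error $\eps$.

If item $n\ge4/\eps$ lies in epoch $t$, then $2^t=O(\log(\eps n))$ and $N_t=n^{O(1)}$. As $\delta$ is constant, $\sum_{i\le t}\log(\eps N_i)=O(2^t)$ and $\sum_{i\le t}\log^2N_i=O(4^t+t\log^2(2/\eps))$. Since $t\log^2(2/\eps)=O(\eps^{-1}2^t)$, the total space is as claimed.
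\end{proof}

\section{Discussion and Open Problems}

For $\eps\le1/\log N$, relative-error quantiles can be maintained under adaptive inputs and adaptive merges in space within $O((\log\log N)^2)$ of the offline optimum. We do not know whether this factor is necessary.

The main question left open is the additive $\log^2N$, the cost of the deterministic directory. For constant $\eps$ it is the leading term, and our bound is then no smaller than the deterministic lower bound of \cite{CV}. Is there a robust comparison-based sketch with constant relative error and size $\log N\cdot(\log\log N)^{O(1)}$? It would also be useful to bring the update time down to that of \cite{CKLTV,DV}.

\end{document}
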